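\documentclass[11pt, a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,bm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}

\begin{document}

\title{\Large\bfseries A direct proof of posterior contraction for inhomogeneous Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the general theorem of Belitser, Serra and van Zanten on posterior contraction rates for the intensity of a Poisson process. The proof uses the formula for the mean of a product over Poisson points, H\"older's inequality and the completion of a square. It needs no tests, no martingales and no results on density estimation. The assumptions are unchanged, and the expected posterior mass outside the contraction ball is shown to be exponentially small. The theorem for aggregated counts follows by averaging over bins. As an application we derive the adaptive rate for the free-knot spline prior, and show that for splines of high order it can fail if the true intensity attains the a priori bounds.
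\end{abstract}

\section{Introduction}

Inhomogeneous Poisson processes are a standard model for the times at which events occur, and a prior on the intensity function is a convenient means of smoothing such data. The basic frequentist guarantee for this approach is Theorem 1 of \cite{BSZ}. Under a prior mass condition, a remaining mass condition and an entropy condition, it gives the rate at which the posterior concentrates around the true intensity. \cite{KZ} apply a multivariate version to Gaussian process priors. Related results can be found in \cite{GS}, \cite{GL} and \cite{DG}.

The original proof regards each observed period as a single observation in a path space. It compares the Hellinger distance, the Kullback--Leibler divergence and the variance of the log-likelihood ratio on that space with distances between intensities. It then invokes the density estimation theorem of \cite{GGV}, in the version of \cite{GV}. Most of the work lies in that theorem, which needs exponentially powerful tests against Hellinger balls and a lower bound for the marginal likelihood on an event of large probability.

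Several variations of this scheme are known. \cite{B07} constructs explicit tests between balls of Poisson intensities and points out their relevance to Bayes procedures. \cite{W04} and \cite{WLP} sum square roots of masses over a covering, and replace the tests by a martingale built from predictive densities. \cite{B15} relies instead on Le Cam's inequality for the affinity between mixtures of product measures. \cite{J14} controls the marginal likelihood by a negative moment. He obtains explicit bounds on the expected posterior mass, given the existence of suitable tests against convex sets of densities.

The aim of this paper is to show that the Poisson theorem needs no such auxiliary theory. We write the posterior mass of a set as a product of three factors, each of whose means follows from the same elementary formula, and apply H\"older's inequality. This single estimate handles the balls covering the sieve as well as the complement of the sieve. There is no exceptional event, and distances between laws on path space never appear. The whole argument is in Appendix \ref{sec:a1}.

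The ingredients have clear precedents. The negative moment bound \eqref{eq:den} is that of \citet[eq.~(15)]{J14}, whose Proposition 1 is the closest relative of our Lemma \ref{lem:main}. Averaging the square roots of two intensities to obtain a bounded ratio is an idea of \citet[Section 6.2]{B07}, and our completed square is a form of his Lemma 8. Summing fractional powers over a covering follows \cite{W04}. Our contribution is the factorization that applies these ideas directly to the posterior, so that the construction of tests, their combination and the splitting of the sample space all drop out.

Section \ref{sec:model} describes the model and the spline prior. Section \ref{sec:theory} states the general theorems and their application to splines, and Section \ref{sec:con} contains some remarks. The proofs are in the appendix.

\section{Model and prior}
\label{sec:model}

\subsection{Statistical model}

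Fix $T>0$ and let $\Lambda$ be the set of continuous, strictly positive functions on $[0,T]$, with the Borel $\sigma$-field of the uniform norm. Each element of $\Lambda$ is bounded and bounded away from $0$. The full data $N^n$ are $n$ independent Poisson processes on $[0,T]$ with intensity $\la\in\Lambda$, or equivalently $n$ periods of a process with periodic intensity. For a positive function $w$ put
\[
W(w)=\prod_x w(x),
\]
where $x$ runs over the event times of all $n$ processes. With respect to unit intensity the likelihood is
\begin{equation}\label{eq:lik}
p(N^n\mid\la)=e^{-n\int(\la-1)}\,W(\la).
\end{equation}
Integrals without an indicated measure are Lebesgue integrals, over $[0,T]$ unless stated otherwise.

For discrete observations, $[0,T]$ is divided into $m$ bins of length $\Delta=T/m$. We then see only the array $C^n=(C_{il})$, where $C_{il}$ counts the events of process $i$ in bin $l$. If $\la_{[l]}$ denotes the integral of $\la$ over bin $l$, the likelihood is
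\begin{equation}\label{eq:lik2}
p(C^n\mid\la)=\prod_{i=1}^n\prod_{l=1}^m e^{-\la_{[l]}}\,\la_{[l]}^{C_{il}}/C_{il}!.
\end{equation}
A prior $\Pi_n$ on $\Lambda$ gives posteriors $\Pi_n(\cdot\mid N^n)$ and $\Pi_n(\cdot\mid C^n)$ by Bayes' formula. We study them in the distances
\[
d(\la,\nu)=\|\sqrt\la-\sqrt\nu\|_2,\qquad
\rho(\la,\nu)=\Big(\sum_{l=1}^m\big(\sqrt{\la_{[l]}}-\sqrt{\nu_{[l]}}\big)^2\Big)^{1/2}.
\]
The true intensity is $\la_0\in\Lambda$. Expectation under $\la$ is written $\EE_\la$, and $\EE_0=\EE_{\la_0}$.

\subsection{Spline prior on the intensity function}
\label{sec:prior}

The following prior of \cite{BSZ} is needed only for the application. Fix an order $q\ge2$ and bounds $0\le M_1<M_2$. For $j\ge q$ consider knots
\[
0=k_{1-q}=\dots=k_0<k_1<\dots<k_{j-q}<k_{j-q+1}=\dots=k_j=T.
\]
They determine $j$ B-splines of order $q$, which are nonnegative and sum to $1$. The $i$th one has support $I_i=[k_{i-q},k_i]$. We write $s_{\bm\theta,\bm k}$ for the spline with B-spline coefficients $\bm\theta=(\theta_1,\dots,\theta_j)$.

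Let $J-q$ be a Poisson variable with positive mean. Given $J=j$, the inner knots form a uniformly chosen subset of size $j-q$ of the grid $G_j=j^{-2}\mathbb Z\cap(0,T)$. Independently, $\bm\theta$ is uniform on $[M_1,M_2]^j$. The prior $\Pi$ is the law of $s_{\bm\theta,\bm k}$. We call $s_{\bm\theta,\bm k}$ \emph{$j$-admissible} if its $j-q$ inner knots lie in $G_j$ and $\bm\theta\in[M_1,M_2]^j$.

\section{Theoretical results}
\label{sec:theory}

\subsection{Contraction rates for general priors}

Let $\mathcal N(\eps,\mathcal F,\|\cdot\|_2)$ be the $\eps$-covering number of $\mathcal F$ in $L^2[0,T]$, and put $\sqrt{\mathcal F}=\{\sqrt f:f\in\mathcal F\}$. The main result is Theorem 1 of \cite{BSZ}, with a bound on the speed of convergence added.

\begin{theorem}[Full observations]\label{thm:full}
Let $\tilde\eps_n,\bar\eps_n\to0$ be positive with $n(\tilde\eps_n\wedge\bar\eps_n)^2\to\infty$, put $\eps_n=\tilde\eps_n\vee\bar\eps_n$, and let $c_1,c_2>0$. Assume that for every $c_3>1$ one can find sets $\Lambda_n\subset\Lambda$ and $c_4>0$ such that, for all large $n$,
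\begin{align}
\Pi_n(\la:\|\la-\la_0\|_\infty\le\tilde\eps_n)&\ge c_1e^{-c_2n\tilde\eps_n^2},\label{eq:pm}\\
\Pi_n(\Lambda\setminus\Lambda_n)&\le e^{-c_3n\tilde\eps_n^2},\label{eq:rm}\\
\log\mathcal N(\bar\eps_n,\sqrt{\Lambda_n},\|\cdot\|_2)&\le c_4n\bar\eps_n^2.\label{eq:en}
\end{align}
Then, if $M$ is large enough,
\[
\EE_0\Pi_n(\la:d(\la,\la_0)\ge M\eps_n\mid N^n)=O(e^{-n\tilde\eps_n^2})\to0.
\]
\end{theorem}

See Appendix \ref{sec:a1} for the proof. The counterpart for aggregated counts, Theorem 2 of \cite{BSZ}, is deduced from it in Appendix \ref{sec:a2}.

\begin{theorem}[Discrete observations]\label{thm:dis}
Under the assumptions of Theorem \ref{thm:full}, if $M$ is large enough,
\[
\EE_0\Pi_n(\la:\rho(\la,\la_0)\ge M\eps_n\mid C^n)=O(e^{-n\tilde\eps_n^2})\to0.
\]
\end{theorem}

\subsection{Contraction rates for the spline prior}

For $\alpha=r+\beta$ with $r\ge0$ an integer and $0<\beta\le1$, let $C^\alpha[0,T]$ consist of the functions whose $r$th derivative is H\"older continuous with exponent $\beta$.

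\begin{theorem}[Spline prior]\label{thm:spline}
Let $\Pi$ be as in Section \ref{sec:prior}, and let $\la_0\in\Lambda\cap C^\alpha[0,T]$ with $0<\alpha\le q$. Assume that $M_1\le\la_0\le M_2$, with both inequalities strict if $\alpha>4$. Put $\delta_n=(n/\log n)^{-\alpha/(1+2\alpha)}$. Then, if $M$ is large enough,
\begin{align*}
\EE_0\Pi(\la:\|\la-\la_0\|_2\ge M\delta_n\mid N^n)&\to0,\\
\EE_0\Pi(\la:\rho(\la,\la_0)\ge M\delta_n\mid C^n)&\to0.
\end{align*}
\end{theorem}

Theorem 3 of \cite{BSZ} has $\log^pn$, $p>1$, in place of $\log n$. The power $p=1$ appears for related priors in \cite{BS}. On the other hand, the statement in \cite{BSZ} allows $\la_0$ to attain the bounds for every $\alpha\le q$. We recover this for $\alpha\le4$, and hence completely for cubic splines. In general some restriction is necessary.

\begin{proposition}[Slower rate at the bounds]\label{prop:ce}
Let $q\ge6$, $M_1>0$ and $\la_0(t)=M_1+c(t-T/2)^2$, where $0<c\le4(M_2-M_1)/T^2$. For some $\kappa>0$,
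\[
\EE_0\Pi\big(\la:\|\la-\la_0\|_2\le\kappa(n/\log n)^{-5/11}\mid N^n\big)\to0.
\]
\end{proposition}

This $\la_0$ belongs to every $C^\alpha[0,T]$, while $\alpha/(1+2\alpha)>5/11$ for $\alpha>5$. So for $\alpha>5$ strictness cannot be dropped, whatever the power of the logarithm. We do not settle the case in which $4<\alpha\le5$ and a bound is attained. These matters have no bearing on Theorems \ref{thm:full} and \ref{thm:dis}.

\section{Concluding remarks}
\label{sec:con}

The proof of Theorem \ref{thm:full} makes no use of the ordering of $[0,T]$. It applies equally to a cube of any dimension, with $T$ replaced by the volume, and so also gives the version used by \cite{KZ}.

The uniform norm in \eqref{eq:pm} and the value of $\inf\la_0$ enter only through \eqref{eq:den}. The uniform ball may therefore be replaced by the set of $\la$ with $\int(\la-\la_0)^2/\la\le\tilde\eps_n^2$. In particular, an $L^2$-ball suffices if the intensities charged by the priors have a common positive lower bound.

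\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:full}}
\label{sec:a1}

The pooled events form a Poisson process with intensity $n\la$. Conditioning on their number gives, for bounded positive $w$,
\begin{equation}\label{eq:pgf}
\EE_\la W(w)=e^{-n\int\la}\sum_{k\ge0}\frac{(n\int w\la)^k}{k!}=e^{n\int(w-1)\la}.
\end{equation}
By \eqref{eq:lik} the likelihood ratio is $L_\la=e^{n\int(\la_0-\la)}W(\la/\la_0)$. The posterior is $D^{-1}L_\la\,\Pi_n(d\la)$, where $D=\int L_\la\,\Pi_n(d\la)$ is positive and has mean $1$ under $\la_0$.

For a Borel set $U$ of positive prior mass, the Cauchy--Schwarz inequality gives $\Pi_n(U)^2\le D\int_UL_\la^{-1}\,\Pi_n(d\la)$. Computing $\EE_0L_\la^{-1}$ from \eqref{eq:pgf} with $w=\la_0/\la$, we obtain
\begin{equation}\label{eq:den}
\EE_0D^{-1}\le\frac1{\Pi_n(U)}\,\sup_{\la\in U}\exp\Big(n\int\frac{(\la-\la_0)^2}{\la}\Big).
\end{equation}

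\begin{lemma}\label{lem:main}
For every Borel set $B\subset\Lambda$,
\[
\big(\EE_0\Pi_n(B\mid N^n)\big)^3\le\Pi_n(B)\,\EE_0D^{-1}.
\]
If $B$ has $d$-diameter at most $r$ and $d(\la,\la_0)\ge3r$ for all $\la\in B$, then the right-hand side may be multiplied by $e^{-nr^2}$.
\end{lemma}

\begin{proof}
Let $w$ be positive, with $w$ and $1/w$ bounded. Since $W(w)W(1/w)=1$,
\[
\Pi_n(B\mid N^n)^3\le\Pi_n(B\mid N^n)=D^{-1}\cdot W(w)\cdot\int_BW(1/w)L_\la\,\Pi_n(d\la).
\]
Take cube roots and apply H\"older's inequality to the three factors. As $\EE_0[W(1/w)L_\la]=\EE_\la W(1/w)$, formula \eqref{eq:pgf} yields
\[
\big(\EE_0\Pi_n(B\mid N^n)\big)^3\le\EE_0D^{-1}\int_Be^{nH(\la)}\,\Pi_n(d\la),
\]
where
\[
H(\la)=\int\Big((w-1)\la_0+\Big(\frac1w-1\Big)\la\Big)
=\int\frac{(w\sqrt{\la_0}-\sqrt\la)^2}{w}-d^2(\la,\la_0).
\]
The choice $w=1$ gives $H=0$ and the first claim. For the second, pick $\nu\in B$ and define $w$ by $w\sqrt{\la_0}=(\sqrt{\la_0}+\sqrt\nu)/2$. Then $w\ge1/2$, so for $\la\in B$ the triangle inequality gives
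\[
H(\la)\le\tfrac12\big(d(\la,\la_0)+d(\la,\nu)\big)^2-d^2(\la,\la_0)
\le\big(\tfrac89-1\big)d^2(\la,\la_0)\le-r^2.\qedhere
\]
\end{proof}

Now let $U$ be the ball in \eqref{eq:pm}. For large $n$ its elements are bounded below by $\frac12\inf\la_0$. Hence \eqref{eq:den} gives $\EE_0D^{-1}\le c_1^{-1}e^{Kn\tilde\eps_n^2}$ with $K=c_2+2T/\inf\la_0$. Take the $\Lambda_n$ and $c_4$ that belong to $c_3=K+3$, and let $M\ge6$.

Intersect $A=\{\la:d(\la,\la_0)\ge M\eps_n\}$ with the balls provided by \eqref{eq:en}. This gives at most $e^{c_4n\bar\eps_n^2}$ Borel sets of $d$-diameter at most $2\bar\eps_n$, to which the second part of the lemma applies with $r=M\eps_n/3$. The rest of $A$ lies outside $\Lambda_n$, and for it we use the first part and \eqref{eq:rm}. Adding up,
\[
\EE_0\Pi_n(A\mid N^n)\le c_1^{-1/3}e^{Kn\tilde\eps_n^2/3}
\Big(e^{c_4n\bar\eps_n^2-M^2n\eps_n^2/27}+e^{-(K+3)n\tilde\eps_n^2/3}\Big).
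\]
If also $M^2\ge9K+27(c_4+1)$, this is at most $2c_1^{-1/3}e^{-n\tilde\eps_n^2}$. \qed

\subsection{Proof of Theorem \ref{thm:dis}}
\label{sec:a2}

Continuity was not used above, so Theorem \ref{thm:full} also holds for the class of strictly positive functions that are constant on the bins. Let $\la^*$ be the step function equal to $\la_{[l]}/\Delta$ on bin $l$, and let $\Pi_n^*$ be the image of $\Pi_n$ under $\la\mapsto\la^*$. By \eqref{eq:lik} and \eqref{eq:lik2}, the ratio $p(C^n\mid\la)/p(N^n\mid\la^*)$ does not depend on $\la$. Moreover $\rho(\la,\la_0)=d(\la^*,\la_0^*)$. Hence
\[
\Pi_n(\la:\rho(\la,\la_0)\ge M\eps_n\mid C^n)=\Pi_n^*(\nu:d(\nu,\la_0^*)\ge M\eps_n\mid N^n).
\]
This is a function of $C^n$, so its mean is the same under $\la_0$ and $\la_0^*$.

It remains to check the assumptions for $\Pi_n^*$ and $\la_0^*$. Condition \eqref{eq:pm} carries over because $\|\la^*-\la_0^*\|_\infty\le\|\la-\la_0\|_\infty$. Replacing a function by its root mean square on each bin sends $\sqrt\la$ to $\sqrt{\la^*}$, and by the triangle inequality it does not increase $L^2$-distances. Apply this map to the centres of the balls in \eqref{eq:en}. The positive step functions whose square roots lie within $\bar\eps_n$ of a new centre then form a sieve satisfying \eqref{eq:rm} and \eqref{eq:en}. \qed

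\subsection{Proof of Theorem \ref{thm:spline}}

We use three classical facts on splines of order $q$. Constants implied by $O$, $\lesssim$ and $\asymp$ do not depend on $n$, $j$ or the knots.
\begin{enumerate}
\item[(S1)] If $f\in C^\alpha[0,T]$, $\alpha\le q$, and consecutive knots are at most $h$ apart, then some spline $s$ with these knots has $\|s-f\|_\infty\lesssim h^\alpha$ \citep{dB68}.
\item[(S2)] We have $\theta_i^2\,|I_i|\le C_q\int_{I_i}s_{\bm\theta,\bm k}^2$, where $C_q$ depends only on $q$ \citep{dB76}.
\item[(S3)] The \emph{blossom} in $r$ variables of a polynomial of degree at most $r$ is obtained by replacing each power $t^l$ by the average of all products of $l$ distinct variables. If $s_{\bm\theta,\bm k}$ agrees on $I_i$ with a polynomial whose blossom in $q-1$ variables is $F$, then $\theta_i=F(k_{i-q+1},\dots,k_{i-1})$ \citep{R89}.
\end{enumerate}

Say that the knots \emph{cluster} at $z$ if they include all points of $G_j$ within distance $qj^{-2}$ of $z$. In that case every $I_i$ with $z$ in its interior is contained in $[z-qj^{-2},z+qj^{-2}]$, because the interior of $I_i$ contains at most $q-1$ knots.

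\begin{lemma}\label{lem:approx}
Under the assumptions of Theorem \ref{thm:spline}, for all large $j$ there is a $j$-admissible spline within uniform distance $O(j^{-\alpha})$ of $\la_0$.
\end{lemma}

\begin{proof}
Choose at most $j/(4q^3)$ knots in $G_j$ that divide $[0,T]$ into intervals of length $O(1/j)$. By (S1) some spline $s$ with these knots has $\|s-\la_0\|_\infty\lesssim j^{-\alpha}$. Let $Z$ consist of these knots and of the points between them where some derivative of $s$ changes sign. Then $|Z|\le q^2(1+j/(4q^3))$, so $(2q+1)|Z|\le j-q$ for large $j$. We can therefore enlarge the knot set to $j-q$ points of $G_j$ that cluster at every $z\in Z$. Write $s=s_{\bm\theta,\bm k}$ for these knots.

Let $\xi_i$ be the average of $k_{i-q+1},\dots,k_{i-1}$. Let $\ell$ be the tangent to $\la_0$ at $\xi_i$ if $\alpha>1$, and the constant $\la_0(\xi_i)$ otherwise. By (S3) the $i$th coefficient of $\ell$ is $\la_0(\xi_i)$. Applying (S2) to $s-\ell$ gives
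\begin{equation}\label{eq:coef}
|\theta_i-\la_0(\xi_i)|\lesssim j^{-\alpha}+|I_i|^{\alpha\wedge2}.
\end{equation}
If $M_1<\la_0<M_2$, it follows that $s$ is $j$-admissible for large $j$.

Otherwise $\alpha\le4$. It suffices to show that every $\theta_i$ is within $O(j^{-\alpha})$ of $[M_1,M_2]$, since we can then truncate the coefficients. If the interior of $I_i$ meets $Z$, then $|I_i|\lesssim j^{-2}$, and this follows from \eqref{eq:coef}.

If not, then $s$ agrees on $I_i=[u,v]$ with a polynomial $f$ none of whose derivatives changes sign there. For any such $f$ of degree at most $r$, the values of its blossom $F$ on $[u,v]^r$ lie between $f(u)$ and $f(v)$. This is trivial for $r=0$. For $r\ge1$, each partial derivative of $F$ is $1/r$ times the blossom of $f'$ in the other variables, which by induction has the sign of $f'$. So $F$ is monotone in all variables in the same direction, as required. By (S3), $\theta_i$ lies between $s(u)$ and $s(v)$, and both are within $O(j^{-\alpha})$ of $[M_1,M_2]$.
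\end{proof}

The rest is the usual counting argument, as in \cite{BS}. By Stirling's formula, $-\log\PP(J=j)$ and $-\log\PP(J\ge j)$ are both asymptotic to $j\log j$. For a $j$-admissible $s$, fixed $a>0$ and large $j$, prescribing the dimension, the knots and the coefficients up to $j^{-a}$ therefore gives
\begin{equation}\label{eq:mass}
\Pi(\la:\|\la-s\|_\infty\le j^{-a})\ge\frac{\PP(J=j)}{(Tj^2)^{j}}\Big(\frac{j^{-a}}{M_2-M_1}\Big)^j\ge e^{-O(j\log j)}.
\end{equation}

Take $j=\lceil(n/\log n)^{1/(1+2\alpha)}\rceil$, so that $j^{-\alpha}\asymp\delta_n$ and $j\log j\asymp n\delta_n^2$. Let $\tilde\eps_n=\bar\eps_n$ be a large multiple of $\delta_n$. Lemma \ref{lem:approx} and \eqref{eq:mass} with $a=\alpha$ give \eqref{eq:pm}. Let $\Lambda_n$ consist of the elements of $\Lambda$ that are $j'$-admissible for some $j'\le Rj$. Given $c_3$, condition \eqref{eq:rm} holds if the constant $R$ is large enough.

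Since $d^2(\la,\nu)\le T\|\la-\nu\|_\infty$, rounding the coefficients to multiples of $\bar\eps_n^2/T$ produces an $\bar\eps_n$-net of $\Lambda_n$ for $d$. The dimension, each knot and each rounded coefficient take polynomially many values in $n$. The net thus has $n^{O(Rj)}$ elements, which gives \eqref{eq:en}. Now apply Theorems \ref{thm:full} and \ref{thm:dis}, and note that $\|\la-\la_0\|_2\le2\sqrt{M_2}\,d(\la,\la_0)$ for $\Pi$-almost all $\la$. \qed

\subsection{Proof of Proposition \ref{prop:ce}}

Fix $j-q$ inner knots in $G_j$. Put $x_a=k_a-T/2$, $V_i=\{i-q+1,\dots,i-1\}$ and $S_i=\sum_{a\in V_i}x_a$. By (S3) the B-spline coefficients of the polynomial $\la_0$ are
\[
\theta_i^0=M_1+\frac{c}{(q-1)(q-2)}\Big(S_i^2-\sum_{a\in V_i}x_a^2\Big).
\]
Thus $(\theta_i^0-M_1)/c$ is the average of $x_ax_b$ over distinct $a,b\in V_i$. It follows that $\theta_i^0\le M_2$, and that $\theta_i^0<M_1$ only if $T/2$ is interior to $I_i$.

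We first show that every $j$-admissible spline $s$ satisfies
\begin{equation}\label{eq:lower}
\|s-\la_0\|_2\gtrsim j^{-5}.
\end{equation}
As $S_1<0<S_j$, there is an $i$ with $S_i\le0\le S_{i+1}$. Let $\sigma$ and $Q$ be the sums of $x_a$ and of $x_a^2$ over $V_i\cap V_{i+1}$. If $\sigma\ge0$ then $x_{i-q+1}\le S_i\le0$, and if $\sigma\le0$ then $0\le S_{i+1}\le x_i$. So for $l=i$ or $l=i+1$,
\[
\theta_l^0\le M_1-\frac{cQ}{(q-1)(q-2)}.
\]
The knots indexed by $V_i\cap V_{i+1}$ include an endpoint of $[0,T]$ or two distinct grid points. One of them therefore has $|x_a|\gtrsim j^{-2}$, and $Q\gtrsim j^{-4}$. Also $|I_l|\gtrsim j^{-2}$, because $I_l$ contains both that knot and $T/2$. The $l$th coefficient of $s$ is at least $M_1$, so (S2) applied to $s-\la_0$ gives \eqref{eq:lower}.

Next take $j=\lceil(n/\log n)^{1/11}\rceil$, so that $nj^{-10}\asymp j\log j$, and choose knots that cluster at $T/2$. Replacing each $\theta_i^0$ by $\theta_i^0\vee M_1$ changes $\la_0$ by $O(j^{-4})$, and only on an interval of length $2qj^{-2}$. The result is a $j$-admissible spline within $L^2$-distance $O(j^{-5})$ of $\la_0$. Apply \eqref{eq:den} to its uniform neighbourhood $U$ of radius $j^{-5}$. By \eqref{eq:mass}, and since $M_1>0$, we get $\EE_0D^{-1}\le e^{Cj\log j}$ for some constant $C$ and all large $n$.

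Finally let $B=\{\la:\|\la-\la_0\|_2\le\kappa(n/\log n)^{-5/11}\}$. By \eqref{eq:lower}, $\Pi(B)\le\PP(J\ge c'\kappa^{-1/5}j)$ for a constant $c'>0$ that does not depend on $\kappa$. For small $\kappa$ this is eventually at most $e^{-(C+1)j\log j}$. The first part of Lemma \ref{lem:main} now gives $\EE_0\Pi(B\mid N^n)\to0$. \qed

\end{document}
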